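# Safe platooning control on curved multi-lane roads under steering, acceleration and speed limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies platoon formation and merging of kinematic bicycle vehicles with prescribed limits on steering, acceleration and speed. The road has constant width and varying curvature, and its edges are gentle enough to be followed. The first contribution is a saturated barrier feedback for steering. It reaches the reference path from every pose from which any steering within the limit can keep the vehicle on the road and advancing indefinitely. The second is a speed law that is safe from every state in which, under this steering, each follower can survive full braking of its predecessor. Behind a constant-speed leader, and for desired gaps that leave room for such braking, the platoon forms exponentially fast. If the followers know the cruise speed and belong to finitely many types, small errors remain small uniformly in the platoon length. With one extra neighbor and a common merging point, vehicles that are safe within their own lanes may also start side by side. For forward-moving vehicles, these results strengthen the main theorem of Chen, Tang, Johansson and Mårtensson.

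## I. Introduction

Forming a platoon of connected and automated vehicles on a multi-lane road requires each vehicle to change lanes, follow bends and adjust its gap at the same time. It must do so with a bounded steering angle and bounded braking, and without reversing. These limits decide which initial states can be handled at all.

Much of the theory of safe platooning is one-dimensional. The funnel controller of [3] combines safety with practical string stability. The work in [4] adds braking and propulsion limits for uncertain vehicles, provided, among other conditions, that the initial gaps exceed a braking distance plus a time-headway term. In [5], invariance of a time-headway set is proved together with speed limits and $L^p$ string stability. In two dimensions, the lane-free controllers of [6], [7] avoid collisions and regulate speed, but do not aim at a prescribed formation.

The closest work is that of Chen, Tang, Johansson and Mårtensson [1]. They separate steering from speed control and add the constructive barrier feedback of [2] to both. Their Theorem 1 gives safety and asymptotic stability on curved roads. However, the inputs obey no prescribed limits, reversing is not excluded, and no convergence rate is given. The initial poses must satisfy an energy inequality, and vehicles must be longitudinally separated even when they are in different lanes.

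In this paper, we keep the separation used in [1] and impose hard limits. For a constant-width road whose edges the vehicles can follow, we prove the following.

1. A continuous steering law is safe and convergent on the entire set of poses from which the vehicle can advance along the road indefinitely. No controller that moves forward within the steering limit, with heading error below $\pi/2$, has a larger set.
2. A continuous speed law is safe on the largest set compatible with this steering law and with full braking of the predecessor. It does not use the predecessor's acceleration.
3. If the leader has constant speed and the desired formation lies in this set, convergence is exponential from the whole set. For a known cruise speed and finitely many vehicle types, a local error bound holds uniformly in the platoon length.
4. Vehicles that are safe within their own lanes can merge behind the leader in any order consistent with the order in each lane. This uses one extra neighbor and a common merging point.

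Several ingredients are borrowed. Separating path from speed goes back to [8], and our lateral energy function is of the kind used in [9]. Turning circles are classical in bounded-curvature reachability [10] and have been used as barrier functions [11]. Comparing stopping points is the idea of Gipps [12]. Checking whole braking trajectories, and the monotonicity argument for their invariance, appear in [13]; see also [14] and the backup-set method [15]. To our knowledge, the new part is a feedback that both preserves and exponentially stabilizes these entire sets on a road of varying curvature. Unlike [4], we assume an exact model, and unlike those of [4], [5], our string estimate is local.

Section II contains preliminaries and Section III states the problem. The controller is built in Section IV and analyzed in Section V. Section VI compares the results with [1], and Section VII concludes. All proofs are in the Appendix.

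## II. Preliminary

### A. Path coordinates

Let $\boldsymbol\gamma(s)$, $s\in\mathbb R$, be the reference path, parameterized by arc length, with tangent $\boldsymbol\rho$ and left normal $\boldsymbol\eta$. Its curvature $\kappa$ is locally Lipschitz, and $|\kappa|\le\bar\kappa$ for some $\bar\kappa>0$.

A vehicle has *pose* $x=(s,y,\theta)$ if its rear axle is at $\mathbf p=\boldsymbol\gamma(s)+y\boldsymbol\eta(s)$ and its unit heading vector $\mathbf t$ makes the angle $\theta$ with $\boldsymbol\rho(s)$. The bicycle model of [1] reads
$$
\dot s=vc,\quad \dot y=v\sin\theta,\quad \dot\theta=v(\chi-\kappa c),\quad \dot v=a,\qquad c:=\frac{\cos\theta}{1-\kappa(s)y}. \tag{1}
$$
The inputs are the curvature $\chi$ and the acceleration $a$. For $v\ge0$, let $\sigma=\int_0^t v$ be the distance travelled and let a prime denote $d/d\sigma$. Then
$$
s'=c,\qquad y'=\sin\theta,\qquad \theta'=\chi-\kappa c. \tag{2}
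$$
A steering law that depends only on the pose therefore fixes the path, whatever the speed.

### B. Constructive barrier feedback

The method of [2] adds to a nominal controller a damping term that is inversely proportional to the distance from an obstacle. In [1], the lateral term uses the distances to the road edges. With gap $e_i=s_{i-1}-s_i$, gap error $\tilde e_i=e_i-e_i^*$ and safety margin $\epsilon>0$, their longitudinal law is
$$
\ddot s_i=\ddot s_{i-1}+k_4\tilde e_i+k_5\dot e_i+k_6\frac{\dot e_i}{e_i-\epsilon}. \tag{3}
$$
Theorem 1 of [1] assumes a constant-speed leader. It also assumes that, initially, all vehicles are on the road, $e_i>\epsilon$, and
$$
k_1y_i^2+\theta_i^2<(\pi/2-\epsilon_1)^2, \tag{4}
$$
where $k_1$ is a lateral gain and $\epsilon_1>0$ is small. It asserts safety, boundedness of the inputs along each trajectory, and asymptotic stability. Our proofs do not rely on it.

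### C. Turning-circle distances

If $|\chi|\le1/R$, the relevant distance to an edge is the one that remains after turning parallel to the road. Let $J=(y_-,y_+)\subseteq[-w,w]$ with $\bar\kappa(w+R)<1$. Consider poses with $y\in J$ and $|\theta|<\pi/2$, and let $\mathbf n$ be the left normal of $\mathbf t$. For $|\ell|\le R$, solve
$$
\frac{dr}{d\ell}=\frac{\sin\psi}{1-\kappa(r)m},\qquad \frac{dm}{d\ell}=-\cos\psi,\qquad \frac{d\psi}{d\ell}=-\kappa(r)\frac{dr}{d\ell}, \tag{5}
$$
with $(r,m,\psi)(0)=(s,y,\theta)$. Appendix A shows that $(r,m)$ are path coordinates of $\mathbf p-\ell\mathbf n$. Thus $m(R)$ and $m(-R)$ are the lateral offsets of the centers of the right and left turning circles. Define
$$
d^L=\begin{cases}y_+-R-m(R),&\theta\ge0,\\ y_+-y,&\theta\le0,\end{cases}
\qquad
d^R=\begin{cases}y-y_-,&\theta\ge0,\\ m(-R)-R-y_-,&\theta\le0.\end{cases} \tag{6}
$$
On a straight road, $d^L=y_+-y-R(1-\cos\theta)$ for $\theta\ge0$.

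**Lemma 1.** *The functions $d^L,d^R$ are well defined and locally Lipschitz. There is a constant $\Lambda$, depending only on $\bar\kappa,w,R$, such that:*

1. *$0\le (y_+-y)-d^L\le\min\{2R,\ R\Lambda^2\theta^2/2\}$.*
2. *If $\theta>0$, then $0<\sin\psi(R)\le\Lambda\sin\theta$. Along any solution of (2) with $|\chi|\le1/R$, for almost every $\sigma$,*
$$
(d^L)'=\begin{cases}-(1+R\chi)\sin\psi(R),&\theta>0,\\ -\sin\theta,&\theta\le0.\end{cases} \tag{7}
$$

*The mirror images of these statements hold for $d^R$.*

Appendix A contains the proof.

## III. Problem formulation

Consider $n$ vehicles with dynamics (1). A motion is *admissible* if its inputs are measurable and
$$
|\chi_i|\le 1/R_i,\qquad -b_i\le a_i\le\bar a_i,\qquad 0\le v_i\le\bar v_i, \tag{8}
$$
where $R_i,b_i,\bar a_i,\bar v_i$ are given positive numbers.

Let $I=(-w_R,w_L)\ni0$ be the interval of permitted lateral offsets, with the edge margin already subtracted, and put $w=\max\{w_L,w_R\}$. A motion is *safe* if, at all times,
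$$
y_i\in I,\qquad |\theta_i|<\pi/2,\qquad e_i>\epsilon\qquad(i\ge2). \tag{9}
$$

**Assumption 1.** Each follower $i\ge2$ knows the road, its own state, and the state and constant parameters of vehicle $i-1$.

**Assumption 2.** The leader moves admissibly along the reference path. The desired formation is $y_i=\theta_i=0$, $v_i=v^*$, $e_i=e_i^*$, where $0<v^*<\bar v_i$ for all $i$ and
$$
h_i^*:=\min\{e_i^*-\epsilon,\ H_i^*\}>0,\qquad H_i^*:=e_i^*-\epsilon+\frac{v^{*2}}{2b_{i-1}}-\frac{v^{*2}}{2b_i}. \tag{10}
$$

Condition (10) says that the formation itself survives full braking. For equal braking limits it reduces to $e_i^*>\epsilon$. We say that the leader *cruises* if $v_1\equiv v^*$.

**Assumption 3.** $\bar\kappa(w+R_i)<1$ for every $i$.

Put
$$
\bar c:=\frac1{1-\bar\kappa w},\qquad \mu_i:=\frac1{R_i}-\bar\kappa\bar c. \tag{11}
$$
Assumption 3 gives $\mu_i>0$, so each vehicle can follow both edges with some steering in reserve.

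*Remark.* In [1], an arc-length separation above $\epsilon$ is assumed to imply a Euclidean separation above $\epsilon$. Taken literally, this forces the reference path to be straight, so we do not assume it. Two road points whose arc lengths differ by $D\le\pi/\bar\kappa$ are at least $2(1/\bar\kappa-w)\sin(\bar\kappa D/2)$ apart, as one sees by projecting onto the tangent at the middle arc length. This bound can be used to choose $\epsilon$, provided distant parts of the road do not approach each other.

**Problem 1.** Under Assumptions 1–3, find a feedback that produces admissible, safe motion and reaches the desired formation behind a cruising leader. Each follower must remain safe if its predecessor brakes fully. The set of initial states should be as large as possible.

## IV. Safe platooning and merging controller design

### A. Lateral controller design

We drop the vehicle index. Let $\operatorname{sat}_M$ denote clipping to $[-M,M]$. Take an interval $J\subseteq I$, a target offset $y^*\in J$, any gains $k_1,k_2,k_3>0$, and $0<f_0<\min\{k_2,\mu/2\}$. The steering law is
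$$
\begin{aligned}
\chi&=\operatorname{sat}_{1/R}(\chi^n+\chi^c),\\
\chi^n&=\kappa c-f(y)-k_2\sin\theta,\qquad f(y):=\operatorname{sat}_{f_0}\big(k_1(y-y^*)\big),\\
\chi^c&=-k_3\Big(\frac1{d^L}+\frac1{d^R}\Big)\sin\theta .
\end{aligned} \tag{12}
$$
The term $\chi^c$ is the barrier feedback of [1] with the edge distances replaced by (6). The law is locally Lipschitz on
$$
\mathcal D(J):=\{x:\ y\in J,\ |\theta|<\pi/2,\ d^L>0,\ d^R>0\}.
$$
This set does not depend on the gains. Unless stated otherwise, $J=I$ and $y^*=0$.

### B. Longitudinal controller design

Write $s_i=S_i(\sigma_i)$ along the path of vehicle $i$. For the leader, $S_1(\sigma)=s_1(0)+\sigma$. If vehicle $i$ brakes fully from its current state, its arc length after a time $\tau$ is
$$
z_i(\tau):=S_i\big(\sigma_i+B_i(v_i,\tau)\big),\qquad B_i(v,\tau):=\int_0^\tau\max\{v-b_i\tau',0\}\,d\tau'. \tag{13}
$$
Its stopping point is $q_i:=z_i(\infty)=S_i(\sigma_i+v_i^2/(2b_i))$. Put $\hat c_i:=S_i'(\sigma_i+v_i^2/(2b_i))$. With $Z_i:=z_{i-1}$, define
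$$
h_i:=\min_{\tau\ge0}\big(Z_i(\tau)-z_i(\tau)\big)-\epsilon,\qquad H_i:=Z_i(\infty)-q_i-\epsilon. \tag{14}
$$
The minimum exists because both curves are eventually constant. Note that $h_i\le e_i-\epsilon$ and $h_i\le H_i$.

Choose a gain $g_i>v^*/h_i^*$. The speed law is
$$
a_i=\min\Big\{\bar a_i,\ b_i\Big(\frac{U_i}{v_i}-1\Big)\Big\},\qquad
U_i:=\min\Big\{\frac{\zeta_i}{\hat c_i},\ g_ih_i,\ \bar v_i\Big\},\qquad
\zeta_i:=\hat v_i\frac{H_i}{H_i^*}, \tag{15}
$$
with $a_i=\bar a_i$ when $v_i=0$. The three entries of $U_i$ are the nominal term, the barrier term and the speed limit.

We allow two choices of reference speed:

- $\hat v_i=v^*$;
- $\hat v_i=\max\{v_{i-1},\underline v\}$, with a constant $0<\underline v\le v^*$.

With the second choice, equal braking limits and $g_i=\bar v_i/h_i^*$, the followers need only a lower bound on $v^*$.

For any admissible motion, $\dot q_i=\hat c_iu_i$, where $u_i:=v_i(1+a_i/b_i)\ge0$. Under (15), $u_i=\min\{U_i,(1+\bar a_i/b_i)v_i\}$, and hence
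$$
\dot q_i=\min\{\zeta_i,\ \hat c_iW_i\},\qquad W_i:=\min\{g_ih_i,\ \bar v_i,\ (1+\bar a_i/b_i)v_i\}. \tag{16}
$$

The curves (13) are obtained by integrating (2), (12) from the current poses over one stopping distance. Thus (15) is a static feedback of the states of vehicles $i$ and $i-1$. It is locally Lipschitz where the poses are in their sets $\mathcal D(I)$ and $h_i>0$. This includes $v_i=0$, near which it is constant. For vehicles on the reference path with a common braking limit $b$,
$$
h_i=e_i-\epsilon-\frac{\max\{v_i^2-v_{i-1}^2,\,0\}}{2b}.
$$

### C. Merging from adjacent lanes

Let the lanes be disjoint open intervals in $I$, each containing a target offset. The leader's lane has target $0$. Let $J_i$ be the lane in which vehicle $i$ starts. Number the vehicles in the desired final order, and let $\pi(i)$ be the largest $j<i$ with $J_j=J_i$, if there is one.

Fix a merging point $s_m$. Follower $i$ uses (12) with its own lane and target while $s_i<s_m$, and with $(I,0)$ afterwards. It uses (14), (15) with
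$$
Z_i(\tau):=\min\big\{z_{\pi(i)}(\tau),\ \max\{z_{i-1}(\tau),s_m\}\big\}. \tag{17}
$$
The first entry is omitted if $\pi(i)$ does not exist. In this variant, vehicle $i$ also receives the state and parameters of vehicle $\pi(i)$.

## V. Stability analysis

The first lemma identifies the domain of the steering law and shows that it cannot be enlarged.

**Lemma 2.** *Under Assumption 3, the following hold.*

1. *Every solution of (2), (12) starting in $\mathcal D(J)$ exists and stays in $\mathcal D(J)$ for all $\sigma\ge0$, with $\sup_\sigma|\theta|<\pi/2$.*
2. *There are $\lambda,C,\delta_0>0$, independent of the initial pose, such that every such solution satisfies $|y-y^*|+|\theta|=O(e^{-\lambda\sigma})$. If this error is initially at most $\delta\le\delta_0$, it stays below $C\delta e^{-\lambda\sigma}$.*
3. *From a pose outside $\mathcal D(J)$, no measurable steering with $|\chi|\le1/R$ keeps $y\in J$ and $|\theta|<\pi/2$ for all $\sigma\ge0$.*

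Appendix B contains the proof. Since $S_i'=c_i$ and $c_i-1=O(|y_i|+|\theta_i|)$, the paths obtained with $y^*=0$ have, for some $\lambda>0$, the property
$$
S_i'\text{ is locally Lipschitz},\qquad 0<S_i'\le\bar c,\qquad S_i'(\sigma)-1=O(e^{-\lambda\sigma}). \tag{18}
$$
The next lemma uses nothing else about the steering.

**Lemma 3.** *Let Assumption 2 hold, let the vehicles move on fixed paths satisfying (18), and let $v_i(0)\in[0,\bar v_i]$ and $Z_i=z_{i-1}$.*

1. *Suppose $h_i(0)>0$. For every admissible speed profile of vehicle $i-1$, the law (15) has a unique solution for all $t\ge0$. It respects the speed and acceleration limits, and $h_i(t)\ge h_i(0)e^{-\bar cg_it}$.*
2. *Suppose the leader cruises and every follower uses (15) with $h_i(0)>0$. Then $|\tilde e_i|+|v_i-v^*|+|a_i|=O(e^{-\alpha t})$ whenever*
$$
0<\alpha<\min_{i\ge2}\{v^*/H_i^*,\ b_i/\bar v_i,\ \lambda v^*\}. \tag{19}
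$$
3. *Suppose $h_i(0)\le0$ and vehicle $i-1$ brakes fully until it stops. Then every admissible acceleration of vehicle $i$ gives $e_i\le\epsilon$ at some finite time.*

Appendix C contains the proof.

We now state the main result. Write $\mathcal D_i$ for $\mathcal D$ with $R=R_i$, and put
$$
\mathcal X:=\{x_i\in\mathcal D_i(I),\ \ 0\le v_i\le\bar v_i,\ \ h_i>0\ \text{ for all } i\ge2\},
$$
$$
E_i:=|\tilde e_i|+|v_i-v^*|+|y_i|+|\theta_i|.
$$
A constant is *uniform* if it depends only on the road, $\epsilon$, $v^*$, and a finite list from which the limits, gains and desired gaps are drawn. In particular, it depends neither on $n$ nor on the initial state.

**Theorem 1.** *Let Assumptions 1–3 hold for the $n$-vehicle system (1), and consider the controller (12), (15) with $Z_i=z_{i-1}$.*

1. *(Safety.) From every initial state in $\mathcal X$, the solution exists for all $t\ge0$, stays in $\mathcal X$, and satisfies (8) and (9). Follower $i$ retains these guarantees if its predecessor keeps its steering law but applies an arbitrary admissible acceleration.*
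2. *(Convergence.) If the leader cruises, then $E_i+|a_i|=O(e^{-\alpha t})$ from every initial state in $\mathcal X$, with a uniform rate $\alpha>0$. The implied factor may depend on $i$ and on the initial state.*
3. *(Local stability for every length.) Let $\hat v_i=v^*$. There are uniform $C,\delta_0>0$ with the following property. If $\delta\le\delta_0$, $\max_{i\ge2}E_i(0)\le\delta$, and $|v_1-v^*|+|a_1|\le\delta$ at all times, then*
$$
E_i(t)+|a_i(t)|\le C\delta\qquad\text{for all } i\ge2,\ t\ge0.
$$
4. *(Necessity.)*
   - *(a) If $x_i(0)\notin\mathcal D_i(I)$ for some follower, then no admissible safe motion converges to the formation, whatever the controller.*
   - *(b) Suppose all follower poses lie in their sets $\mathcal D_j(I)$, the followers steer by (12), and $h_i(0)\le0$. Then no admissible acceleration keeps vehicle $i$ safe when vehicle $i-1$ brakes fully.*

Appendix D contains the proof. The second theorem removes the need for longitudinal separation between different lanes.

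**Theorem 2.** *Let Assumptions 2 and 3 hold, with the information pattern of Section IV-C. Suppose that $x_i(0)\in\mathcal D_i(J_i)$ and $v_i(0)\in[0,\bar v_i]$ for every follower. Compute (13) at $t=0$ on the lane-keeping paths, and suppose that*
$$
\min_{\tau\ge0}\big(z_{\pi(i)}(\tau)-z_i(\tau)\big)>\epsilon\quad\text{whenever }\pi(i)\text{ exists}.
$$
*Choose any $s_m>\epsilon+\max_iq_i(0)$. Under the controller of Section IV-C, the following hold.*

1. *The motion exists for all $t\ge0$, is admissible, and satisfies $y_i\in I$ and $|\theta_i|<\pi/2$.*
2. *For all $j<i$ and all $t$, either $s_j-s_i>\epsilon$, or the two vehicles are in different lanes.*
3. *If the leader cruises, then $E_i+|a_i|=O(e^{-\alpha t})$ with a uniform rate $\alpha>0$.*

Appendix E contains the proof.

## VI. Comparison and example

*Initial states.* Take any state satisfying (9) with nonnegative speeds. This includes every state covered by [1, Theorem 1] in which no vehicle is reversing, and it does not require (4). By Lemma 1, the poses lie in $\mathcal D_i(I)$ once the $R_i$ are small enough. The road condition of [1] then also implies Assumption 3. For a common braking limit $b$,
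$$
h_i\ge e_i-\epsilon-\frac{\bar c\,v_i^2}{2b}.
$$
So the state lies in $\mathcal X$ once $b$ and the $\bar v_i$ are large enough. Since the position error of vehicle $i$ is $-\sum_{j=2}^i\tilde e_j$, Theorem 1 recovers the conclusions of [1] for the new controller, with exponential convergence.

Now fix the $R_i$ and allow the other limits to be large. The same estimate and item 4(a) show that such a state can be driven safely into formation by forward motion if and only if $x_i\in\mathcal D_i(I)$ for all followers.

*Input size.* Place all vehicles on the reference path at speed $v^*$, with gaps $e_i^*+\delta$, behind a cruising leader. The law (3) requests $a_n(0)=(n-1)k_4\delta$, which exceeds any fixed limit for large $n$. For small $\delta$, item 3 of Theorem 1 gives $|a_n(t)|\le C\delta$ for all $n$ and $t$.

*Example.* In scenario (A) of [1], all headings are aligned with the road and $\epsilon=5$ m. Vehicles 1, 3 and 5 drive on the reference path at 10 m/s, 14 m apart. Vehicles 2 and 4 have offsets $4$ m and $-4$ m and speeds 13 m/s and 16 m/s.

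Take the lanes $(-1,1)$, $(3,5)$ and $(-5,-3)$. The braking margins in the middle lane equal 9 m, and the other two vehicles are alone in their lanes. Theorem 2 therefore applies for every common braking limit, all acceleration limits, all $\bar v_i\ge16$ m/s, and all turning radii satisfying Assumption 3. It still applies if vehicles 2 and 4 start exactly abreast of vehicles 1 and 3, which [1] excludes.

## VII. Conclusion

Measuring the barrier distance from the turning circle lets constructive barrier feedback work under steering saturation on the largest possible set of poses. Combined with a speed law based on braking trajectories, it yields safe platoon formation within prescribed limits, with exponential convergence behind a cruising leader.

The longitudinal set is maximal only for the given steering law and under the full-braking requirement. Controllers that swerve to lose ground, or that rely on a cooperating predecessor, may handle further states. The speed law also needs a path prediction, which the law of [1] does not. Measurement errors, delays and experiments are not treated here.

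## Appendix

### A. Proof of Lemma 1

Along (5) we have $|m|\le w+R$. Hence $1-\kappa m\ge1-\bar\kappa(w+R)>0$ and
$$
\Big|\frac{\kappa}{1-\kappa m}\Big|\le A:=\frac{\bar\kappa}{1-\bar\kappa(w+R)}.
$$
The solution therefore exists on $[-R,R]$ and is locally Lipschitz in the pose. For $\theta=0$ it has $\psi\equiv0$ and $m=y-\ell$. So the branches of (6) agree, and $d^L,d^R$ are locally Lipschitz. Reversing the signs of $y,\theta,\kappa,\chi$ and reflecting $J$ exchanges the two functions, so we treat only $d^L$. Put $\Lambda=e^{AR}$.

*Proof of item 1.* From $|d\psi/d\ell|\le A|\psi|$ we get $|\psi|\le\Lambda|\theta|$. For $\theta\ge0$,
$$
(y_+-y)-d^L=\int_0^R(1-\cos\psi)\,d\ell,
$$
which gives the bounds. For $\theta\le0$ the difference is zero.

*Proof of item 2.* The function $\sin\psi$ solves the linear equation
$$
\frac{d}{d\ell}\sin\psi=-\frac{\kappa\cos\psi}{1-\kappa m}\,\sin\psi,
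$$
whose coefficient is bounded by $A$. Thus $0<\sin\psi(R)\le\Lambda\sin\theta$ for $\theta>0$.

By the third equation of (5), $\psi(\ell)$ is the angle from $\boldsymbol\rho(r(\ell))$ to $\mathbf t$. The first two equations then give
$$
\frac{d}{d\ell}\big(\boldsymbol\gamma(r)+m\boldsymbol\eta(r)\big)=\sin\psi\,\boldsymbol\rho(r)-\cos\psi\,\boldsymbol\eta(r)=-\mathbf n .
$$
Hence $\boldsymbol\gamma(r)+m\boldsymbol\eta(r)=\mathbf p-\ell\mathbf n$. Set $\ell=R$ and differentiate in $\sigma$, using $\mathbf p'=\mathbf t$ and $\mathbf n'=-\chi\mathbf t$. Almost everywhere,
$$
(1-\kappa m)r'\,\boldsymbol\rho(r)+m'\,\boldsymbol\eta(r)=(1+R\chi)\,\mathbf t .
$$
The normal component is $m'=(1+R\chi)\sin\psi(R)$, which is (7) for $\theta>0$. For $\theta<0$, (7) is immediate. At a point where $\theta=0$, item 1 and the Lipschitz continuity of $\theta$ give $(d^L)'=-y'=0$. ∎

### B. Proof of Lemma 2

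Put $K=k_2+k_3(1/d^L+1/d^R)$ and $k_0=\min\{k_2,\mu/2\}>f_0$. By (11),
$$
|\kappa c-f|\le 1/R-\mu/2 .
$$
Saturation therefore only shortens the damping term $K\sin\theta$, and the closed loop is
$$
y'=\sin\theta,\qquad \theta'=-f(y)-\hat K\sin\theta,\qquad k_0\le\hat K\le K. \tag{20}
$$
Here $\hat K=K$ if $\theta=0$, and otherwise
$$
\hat K=\min\Big\{K,\ \frac{1/R+\operatorname{sign}(\theta)(\kappa c-f)}{|\sin\theta|}\Big\}.
$$

*Proof of item 1.* By (20), $|\theta|$ decreases whenever $|\sin\theta|>f_0/k_0$. Hence
$$
|\theta|\le\max\{|\theta(0)|,\ \arcsin(f_0/k_0)\}<\pi/2 .
$$
By (7), $d^L$ can decrease only where $\theta>0$ and $\chi>-1/R$. There, $\kappa c-f-K\sin\theta>-1/R$, so $k_3\sin\theta/d^L<2/R$ and $(d^L)'\ge-2\Lambda\sin\theta$. It follows that, almost everywhere,
$$
(d^L)'\ge-\frac{4\Lambda}{Rk_3}\,d^L .
$$
The same inequality holds for $d^R$. Moreover $y_+-y\ge d^L$, $y-y_-\ge d^R$ and $|s'|\le\bar c$. On bounded intervals of $\sigma$ the solution thus stays in a compact subset of $\mathcal D(J)$, so it is global.

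*Proof of item 2.* Let $\Phi(y)=\int_{y^*}^yf$ and $\mathcal L=\Phi(y)+1-\cos\theta$. Then
$$
\mathcal L'=-\hat K\sin^2\theta\le-k_0\sin^2\theta .
$$
So $\sin^2\theta$ is integrable. It is also uniformly continuous, because $|\theta'|\le2/R$. Hence $\theta\to0$ by Barbalat's lemma, and $\Phi(y)$ converges. Level sets of $\Phi$ have at most two points, so $y$ has a limit $y_\infty$.

Suppose $y_\infty>y^*$. For large $\sigma$, (20) gives $\theta'\le-f(y_\infty)/2$ whenever $\theta\ge0$. So $\theta$ eventually becomes and stays negative. Then $y$ decreases, and $y_-<y_\infty<y_+$. By Lemma 1, both distances have positive limits, so $\hat K$ is bounded. Now (20) gives $\theta'\to-f(y_\infty)<0$, which contradicts $\theta\to0$. The case $y_\infty<y^*$ is symmetric. Hence $\tilde y:=y-y^*\to0$.

Near $(\tilde y,\theta)=(0,0)$ neither saturation is active. By Lemma 1, $K=K^*+O(|\tilde y|+\theta^2)$ uniformly in $s$, where
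$$
K^*=k_2+\frac{k_3}{y_+-y^*}+\frac{k_3}{y^*-y_-}.
$$
Thus (20) is the Hurwitz system $\tilde y'=\theta$, $\theta'=-k_1\tilde y-K^*\theta$, perturbed by terms that are $O(\tilde y^2+\theta^2)$ uniformly in $s$. A quadratic Lyapunov function for the linear part gives the local estimate. Every solution eventually enters the region where this estimate applies.

*Proof of item 3.* Suppose some steering keeps $y\in J$ and $|\theta|<\pi/2$ forever, although $d^L(0)\le0$. The case $d^R(0)\le0$ is symmetric.

We must have $\theta(0)>0$. While $\theta>0$, the function $d^L$ is nonincreasing by (7). So $\theta$ cannot reach $0$, where $d^L=y_+-y>0$. Thus $\theta>0$ forever and $\int_0^\infty\sin\theta\,d\sigma\le y_+-y(0)$. Since $\theta$ is Lipschitz, $\theta\to0$.

Lemma 1 now gives $\lim d^L=\lim(y_+-y)\ge0$. As $d^L$ is nonincreasing and starts nonpositive, $d^L\equiv0$. By (7), $\chi=-1/R$ almost everywhere. Then $\theta'\le-\mu$, which contradicts $\theta>0$. ∎

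### C. Proof of Lemma 3

Write $z_j(t;\tau)$ for (13) evaluated at time $t$. For any admissible motion and a fixed $t_a\ge t$, differentiation gives, almost everywhere,
$$
\frac{d}{dt}\Big[\sigma_j(t)+B_j\big(v_j(t),t_a-t\big)\Big]=(a_j+b_j)\min\{t_a-t,\ v_j/b_j\}\in[0,u_j].
$$
Since $0<S_j'\le\bar c$, for $t\le t'$ and $\tau\ge0$ we obtain
$$
0\le z_j(t';\tau)-z_j(t;\tau+t'-t)\le\bar c\int_t^{t'}u_j . \tag{21}
$$

*Proof of item 1.* Where $h_i>0$ we have $U_i>0$. There the right-hand side of the equations for $(\sigma_i,v_i)$ is continuous in time and locally Lipschitz in the state. Also $-b_i<a_i\le\bar a_i$, with $a_i>0$ at $v_i=0$ and $a_i\le0$ for $v_i\ge\bar v_i$. So the limits hold as long as the solution exists.

Apply the lower bound in (21) to $Z_i=z_{i-1}$ and the upper bound to $z_i$, and minimize over $\tau$. Since $u_i\le g_ih_i$,
$$
h_i(t')\ge h_i(t)-\bar c\int_t^{t'}u_i\ \ge\ h_i(t)-\bar cg_i\int_t^{t'}h_i .
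$$
The function $h_i$ is locally Lipschitz in time, so $\dot h_i\ge-\bar cg_ih_i$ almost everywhere. This gives the stated lower bound, and with it global existence.

*Proof of item 2.* We first derive two estimates that hold for every admissible motion. Put $\xi_i=H_i-H_i^*$ and
$$
\varrho_i=|v_{i-1}-v^*|+\sum_{j\in\{i-1,i\}}\ \sup_{\sigma\ge\sigma_j}|S_j'(\sigma)-1| .
$$
The functions $B_j$ are bounded, and Lipschitz in $v\in[0,\bar v_j]$, uniformly in $\tau$. Therefore, uniformly in $\tau$,
$$
z_{i-1}(\tau)-z_i(\tau)-\epsilon=\tilde e_i+G_i(\tau)-\big[B_i(v_i,\tau)-B_i(v^*,\tau)\big]+O(\varrho_i),
$$
where $G_i(\tau)=e_i^*-\epsilon+B_{i-1}(v^*,\tau)-B_i(v^*,\tau)$. As $\tau$ increases, $G_i$ moves monotonically from $e_i^*-\epsilon$ to $H_i^*$. The bracket moves monotonically from $0$ to $(v_i^2-v^{*2})/(2b_i)$. Hence
$$
\xi_i=\tilde e_i-\frac{v_i^2-v^{*2}}{2b_i}+O(\varrho_i),\qquad h_i\ge h_i^*+\min\{\tilde e_i,\xi_i\}-O(\varrho_i). \tag{22}
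$$
The constants depend only on the limits of the two vehicles.

Next, under (15),
$$
\liminf_{t\to\infty}v_i\ge\liminf_{t\to\infty}U_i . \tag{23}
$$
Indeed, if $U_i\ge\beta+\varsigma$ with $\beta,\varsigma>0$, then $a_i\ge\min\{\bar a_i,b_i\varsigma/\beta\}$ whenever $v_i\le\beta$.

We prove by induction on $i$ that
$$
|v_i-v^*|+|\dot q_i-v^*|=O(e^{-\alpha t}). \tag{24}
$$
This holds for the leader. Assume it for $i-1$. Then $s_{i-1}\to\infty$, and $\hat v_i-v^*=O(e^{-\alpha t})$ for either choice of $\hat v_i$. Since $\dot\xi_i=\dot q_{i-1}-\dot q_i$, equation (16) gives
$$
\dot\xi_i=-\min\Big\{\frac{\hat v_i}{H_i^*}\,\xi_i,\ \hat c_iW_i-\hat v_i\Big\}+O(e^{-\alpha t}). \tag{25}
$$

*Step 1: the follower keeps advancing.* If $\sigma_i$ were bounded, $q_i$ would be bounded. Then $H_i\ge h_i\ge s_{i-1}-q_i-\epsilon\to\infty$, so eventually $U_i=\bar v_i$. By (23), this contradicts the boundedness of $\sigma_i$. Thus $\sigma_i\to\infty$, and (18) gives $\varrho_i\to0$ and $\hat c_i\to1$.

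*Step 2: the margins recover.* By (25), $\dot\xi_i\ge-\hat v_i\xi_i/H_i^*-o(1)$, so $\liminf\xi_i\ge0$. By (22),
$$
\dot{\tilde e}_i=v^*-v_i+o(1)=\frac{2b_i}{v^*+v_i}\,(\xi_i-\tilde e_i)+o(1).
$$
The coefficient lies between two positive constants, so $\liminf\tilde e_i\ge0$. Then (22) gives $\liminf h_i\ge h_i^*$.

*Step 3: the constraints become inactive.* Step 2 and $g_ih_i^*>v^*$ give $\liminf U_i\ge v^*$. By (23), $\liminf v_i\ge v^*$. All three entries of $W_i$ therefore have lower limits strictly above $v^*$. Hence $\hat c_iW_i-\hat v_i\ge\varsigma$ for some $\varsigma>0$ and all large $t$. By (25),
$$
\dot\xi_i\le-\min\{\hat v_i\xi_i/H_i^*,\ \varsigma\}+o(1),
$$
so $\limsup\xi_i\le0$. Thus $\xi_i\to0$. For large $t$ the first entry of (25) is the smaller one, that is, $\dot q_i=\zeta_i$.

*Step 4: the rate.* For large $t$,
$$
\dot\xi_i=-\frac{\hat v_i}{H_i^*}\,\xi_i+O(e^{-\alpha t}).
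$$
By (19), both $\xi_i$ and $\dot q_i-v^*$ are $O(e^{-\alpha t})$. Since $\liminf\sigma_j/t\ge v^*$ for $j=i-1,i$, (18) and (19) give $\varrho_i=O(e^{-\alpha t})$. Hence $u_i=\dot q_i/\hat c_i=v^*+O(e^{-\alpha t})$.

Finally, $a_i=\dot v_i=(b_i/v_i)(u_i-v_i)$, where eventually $\alpha<b_i/\bar v_i\le b_i/v_i\le2b_i/v^*$. So $v_i-v^*$ and $a_i$ are $O(e^{-\alpha t})$, which proves (24). The estimate for $\tilde e_i$ follows from (22).

*Proof of item 3.* Under full braking, $s_{i-1}(t)=z_{i-1}(0;t)$. By (21), every admissible motion of the follower has $s_i(t)\ge z_i(0;t)$. At a time $t$ attaining the minimum in $h_i(0)$, we get $e_i(t)-\epsilon\le h_i(0)\le0$. ∎

### D. Proof of Theorem 1

*Proof of items 1 and 2.* By Lemma 2, each follower has a path that stays in $\mathcal D_i(I)$, respects the steering limit and satisfies (18). For any nonnegative speed, its pose at time $t$ is the point of that path at distance $\sigma_i(t)$. Applying Lemma 3(1) for $i=2,\dots,n$, and using $e_i-\epsilon\ge h_i$, proves item 1.

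For item 2, let $\lambda$ be the smallest lateral rate among the finitely many vehicle types, and choose $\alpha$ by (19). Lemma 3(2) bounds the longitudinal errors. Since $\sigma_i/t\to v^*$, Lemma 2(2) bounds the lateral errors.

*Proof of item 3.* All constants in this part are uniform. For small $\delta$, the poses lie in $\mathcal D_i(I)$. By Lemma 2(2), $|y_i|+|\theta_i|$ and $S_i'-1$ are $O(\delta)$ along the whole of each path. By (22), $\xi_i(0)=O(\delta)$ and $h_i(0)\ge h_i^*-O(\delta)$. So the initial state lies in $\mathcal X$. Put
$$
\Delta=\min_{i\ge2}\min\{g_ih_i^*,\ \bar v_i,\ (1+\bar a_i/b_i)v^*\}-v^* .
$$
This number has a uniform positive lower bound. At $t=0$,
$$
\hat c_iW_i-\zeta_i\ge\Delta-O(\delta)\qquad(i\ge2). \tag{26}
$$

Let $[0,t_1)$ be the maximal interval on which $\zeta_i<\hat c_iW_i$ for all followers. Put $\zeta_1=\dot q_1=v_1(1+a_1/b_1)$, which is $v^*+O(\delta)$. On this interval $v_i>0$, and (16) gives
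$$
\dot\zeta_i=\frac{v^*}{H_i^*}(\zeta_{i-1}-\zeta_i),\qquad \dot v_i=\frac{b_i}{v_i}\Big(\frac{\zeta_i}{\hat c_i}-v_i\Big).
$$
The first equation implies
$$
\sup_{t<t_1}|\zeta_i-v^*|\le\max\Big\{|\zeta_i(0)-v^*|,\ \sup_{t<t_1}|\zeta_{i-1}-v^*|\Big\}.
$$
Thus $\zeta_i-v^*=O(\delta)$ with the same constant for all $i$.

In the second equation, $v_i$ moves toward $\zeta_i/\hat c_i=v^*+O(\delta)$. So $v_i-v^*$ and $a_i$ are $O(\delta)$. Then $\varrho_i=O(\delta)$, and (22) gives $\tilde e_i=O(\delta)$ and $h_i\ge h_i^*-O(\delta)$.

Therefore (26) holds throughout $[0,t_1)$, with a constant independent of $t_1$. For a small uniform $\delta_0$, its right-hand side is at least $\Delta/2$. Continuity forces $t_1=\infty$.

*Proof of item 4.* In an admissible motion the heading is a Lipschitz function of the distance travelled, with constant $1/R_i$. So the pose solves (2) with a measurable $|\chi_i|\le1/R_i$. Convergence to the formation implies $\sigma_i\to\infty$. Part (a) now follows from Lemma 2(3). Part (b) is Lemma 3(3). ∎

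### E. Proof of Theorem 2

*Proof of item 1.* By Lemma 2(1), each lane-keeping path stays in $\mathcal D_i(J_i)$ and has $s'$ bounded below by a positive constant. It therefore reaches $s_m$. By (6), $\mathcal D_i(J_i)\subseteq\mathcal D_i(I)$, so Lemma 2 applies again after the switch. The pose is Lipschitz along the joined path, which therefore satisfies (18).

The initial braking curves end before $s_m$ and are unaffected by the switch. The hypotheses thus give $h_i(0)>0$ for the curve (17).

The proof of Lemma 3(1) uses only the following properties of $Z_i$: it is continuous and eventually constant in $\tau$, it is locally Lipschitz in $t$ uniformly in $\tau$, and
$$
Z_i(t';\tau)\ge Z_i(t;\tau+t'-t).
$$
Constants have these properties, and minima and maxima preserve them. By induction on $i$, the motion is global and admissible, and $h_i>0$ at all times.

*Proof of item 2.* Put $M_j=\max\{s_j,s_m\}$. Taking $\tau=0$ in $h_i>0$ gives
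$$
s_i<M_{i-1}-\epsilon,\qquad s_i<s_{\pi(i)}-\epsilon,
$$
the latter whenever $\pi(i)$ exists. The first inequality shows that $M_j$ is nonincreasing in $j$. So $s_i<M_j-\epsilon$ for all $j<i$.

If $s_j\ge s_m$, this is the required gap. Otherwise both vehicles are before $s_m$, and hence in their initial lanes. If these lanes coincide, iterating the second inequality gives $s_j-s_i>\epsilon$.

*Proof of item 3.* Assume (24) for vehicles $1,\dots,i-1$. For large $t$ they have all passed $s_m$. Then $h_j>0$ implies $z_j<z_{j-1}$ for $2\le j<i$, so (17) reduces to $Z_i=z_{i-1}$.

The induction step in the proof of Lemma 3(2) concerns only large times, and so applies to vehicle $i$. It gives (24) and the bounds on $\tilde e_i$ and $a_i$. The lateral errors are bounded as in Appendix D. ∎
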